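\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Imb}{\operatorname{Imb}}

\begin{document}

\title{Exact $k$-d trees at the parallel cost of sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every median in a $k$-d tree depends on all the medians above it, and so parallel constructions have either worked through the levels in turn or settled for approximate medians. We show that neither is necessary. The exact $k$-d tree of $n$ arbitrary points in $\mathbb{R}^p$ can be built deterministically in $O(\log n/\log s)$ rounds by $O(n/s)$ machines holding $s$ points each, provided that $s$ exceeds a fixed polynomial in $\min(p,\log n)$. In particular, a constant number of map-reduce rounds suffices in every dimension when $s=n^{\delta}$. With $n$ processors and shared memory, a randomized algorithm builds the exact tree in time $O(\log n)$, again in every dimension. Both bounds equal the optimal bounds for sorting. For comparator networks, by contrast, the dimension matters: we prove that the optimal depth is $\Theta(\min(p,\log n)\log n)$.
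\end{abstract}

\section{Introduction}\label{sec:introduction}

The $k$-d tree \citep{Bentley1975} is a standard way of dividing multivariate data into cells of equal count, and it underlies methods for range search, nearest neighbors and local regression. The data are halved at the median of one coordinate, each half is halved at its own median in another coordinate, and so on. In one dimension this amounts to sorting, and sorting parallelizes as well as one could hope: $n$ processors need time $O(\log n)$ \citep{AKS1983,Cole1988}, and machines holding $s$ items each need $O(\log n/\log s)$ rounds \citep{Chvatal1992,Goodrich1999}. In higher dimensions, however, the set whose median is wanted at a node is known only after the splits above it have been settled. Settling them in turn costs a further factor of $\log n$.

This dependence is the starting point of \citet{Chakravorty2022}. Regarding the exact conditional medians as unavailable to a parallel computation, they estimate them from trigonometric moments gathered in one pass, and study asymptotic balance for independent samples from a density. We ask how much parallelism is really lost by insisting on the exact tree, for arbitrary data.

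Earlier constructions fall into two groups. Those in the first group are exact but resolve the levels one after another. They include the map-reduce algorithm of \citet{Brown2015}, the algorithm of \citet{Wald2022}, and the external-memory method of \citet{Procopiuc2003}. \citet{Yesantharao2021} state a parallel time of $O(\log n\log\log n)$, although their algorithm also performs the $\log n$ median partitions along a path in sequence. Those in the second group take many levels at once from a sample, and so produce a different, approximately balanced tree. In this way \citet{Agarwal2016} obtain a constant number of rounds in fixed dimension with polynomially large machines, and \citet{Men2025} obtain $O(n\log n)$ work with $O(\log^2 n)$ span. We know of no earlier construction of the exact tree in a constant number of rounds, or in logarithmic time with $n$ processors, even in the plane.

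This article gives such constructions in every dimension, and also determines the optimal depth and size of comparator networks for the problem. The architecture is borrowed from the sorting network of \citet{AKS1983}. Shrinking bags on a tree, and the counting of misplaced items called strangers, follow the expositions of \citet{Paterson1990} and \citet{Seiferas2009}; trees of large degree were used by \citet{Chvatal1992}. Those analyses concern a single total order. Our contributions are an analysis that tolerates a different order at every node, and procedures that serve many orders at once.

Section \ref{sec:intuition} explains the idea and section \ref{sec:main} states the main results. The distributed construction is given in section \ref{sec:algorithm}, and matching lower bounds in section \ref{sec:optimal}. Section \ref{sec:disc} discusses limitations. Proofs are collected in the appendices.

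\section{Intuition for computing all levels at once}\label{sec:intuition}

Let the data be $n=2^D$ points of $\mathbb{R}^p$, with $D\geq1$ and ties allowed. Other values of $n$ are treated at the end of section \ref{sec:algorithm}. Logarithms are to base $2$. The nodes of the tree are the binary strings $u$ of length at most $D$. Each internal node has a \emph{key} $\kappa(u)\in\{1,\dots,p\}$, fixed in advance. Let $\rho$ be the largest number of distinct keys on a path from the root to a leaf. Then $\rho\leq\min(p,\log n)$, with equality for the canonical tree, whose levels cycle through the coordinates.

Identify the leaves with the positions of an array. The array is in \emph{$k$-d order} if, for every internal node $u$, coordinate $\kappa(u)$ of each point below $u0$ is at most that of each point below $u1$. Building the exact tree means putting the array in $k$-d order.

Suppose that we split the data only approximately, and pass most points down at once so that work on the next levels can begin. Some points then go to the wrong side of a node $u$. Wherever such a point goes afterwards, it is more extreme in coordinate $\kappa(u)$ than every point that $u$ treated correctly. It can therefore be caught without knowing the median at $u$: each node simply returns a few of its extreme points to its parent. We let the number returned decrease geometrically with time.

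The difficulty is that each correction at $u$ moves the medians below $u$, which calls for further corrections. We avoid following this cascade. Instead of comparing a node with the true tree, we compare it with the exact split of \emph{whichever points finally remain below it}. Since the traffic out of its subtree is prescribed and decreasing, the current contents are always close to those final contents, whatever the ancestors do. Each node can then be analyzed separately. If every node splits its final contents exactly, the array is in $k$-d order.

\section{Main results}\label{sec:main}

\subsection{Exact trees from approximate splits}\label{subsec:exact}

We work with $n$ abstract \emph{tokens}, on which each internal node $u$ has a strict total order $<_u$. Unless stated otherwise, the tokens are the data points, and $<_u$ compares coordinate $\kappa(u)$ with ties broken by the index of the point. A \emph{tail} is an initial or final segment of an order.

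Fix powers of two $q\geq8$ and $L=2^h$ with $2\leq L\leq q$, and put $\epsilon=q^{-13}$. A node $v$ of depth $hd$ is called a \emph{station} of \emph{tier} $d$. It is responsible for the $L-1$ nodes $vu$ with $|u|<h$, and its \emph{children} are the $L$ stations $vy$ with $y\in\{0,1\}^h$.

A \emph{system of cuts} at $v$ consists of an initial segment of the order at each of these $L-1$ nodes. Sending a token left when it lies in the segment, and right otherwise, partitions all tokens into $L$ \emph{cells} $R_y$. The complement of $R_y$ is a union of $h$ tails, whose orders and directions are determined by $y$. If the size of a set $G$ is divisible by $L$, then $h$ levels of median splitting give its \emph{exact split} $(G_y)$ into $L$ equal parts. Some system of cuts realizes this split, in the sense that $G_y=G\cap R_y$. Our first lemma says that nearly balanced cuts nearly realize it.

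\begin{lemma}\label{lem:stable}
For any system of cuts and any set $G$ of size divisible by $L$,
\begin{align*}
\sum_y|G_y\setminus R_y|\leq L^2\,\Imb(G),\quad\text{where}\quad
\Imb(G)=\sum_y\Big|\,|G\cap R_y|-\frac{|G|}{L}\Big|.
\end{align*}
\end{lemma}

\begin{proof}
See Appendix \ref{ap:exact}.
\end{proof}

Next we prescribe the traffic. Let $H=\lfloor D/h\rfloor\geq2$, and fix a target tier $K$ with $1\leq K\leq H-1$. For all integers $d,t\geq0$, define $n_d=n/L^d$ and
\begin{align*}
\lambda(d,t)=n\,q^{10d-t},\qquad
a(d,t)=\begin{cases}0&\text{if }d\leq1,\\ \min\{n_d,\lfloor\lambda(d,t)\rfloor\}&\text{if }d\geq2.\end{cases}
\end{align*}
Let $T$ be the least integer with $T\equiv K\pmod2$ and $\lambda(K,T)<q^{-4}$. Then
\begin{align}\label{eq:T}
\lambda(K,T)\geq q^{-6},\qquad T\leq10K+\log_qn+6.
\end{align}
For $d\equiv t\pmod 2$, define
\begin{align*}
b(d,t)&=L^2a(d+2,t)-a(d,t),& f(d,t)&=La(d+1,t+1)-a(d,t),\\
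c(d,t)&=\lambda(d+1,t+1),& e(d,t)&=La(d+2,t)-a(d+1,t+1).
\end{align*}
We omit the arguments when they are clear. Observe that $b=f+Le$.

Every station has a \emph{bag} of tokens, and at time $0$ all tokens are at the root. Step $t$ leads from time $t$ to time $t+1$. In it, every station of tier $d\equiv t\pmod2$ empties its bag, sending $f$ tokens up to its parent and $e$ tokens down to each child. A \emph{run} is any way of carrying out steps $0,\dots,T-1$.

\begin{lemma}\label{lem:schedule}
(A) Runs are well defined, and no token reaches tier $H$. At time $t$, a station of tier $d\equiv t\pmod2$ has $b(d,t)$ tokens in its bag and $n_d-a(d,t)$ tokens in its subtree. All other bags are empty.

(B) At time $T$, the subtree of each station of tier $K$ holds $n_K$ tokens, and the bags of smaller tier are empty.

(C) We have $b\leq q^{13}c$ and $f\leq Lc$. If $e>0$ and $d\geq1$, then $f\geq\lfloor c\rfloor$. If $e>0$ and $b\geq q^{160}$, then $q^{136}$ divides both $b$ and $Le$.
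\end{lemma}

\begin{proof}
See Appendix \ref{ap:exact}.
\end{proof}

Now fix a run and one station $w$. The following two conditions refer only to the orders for which $w$ is responsible.

\begin{assumption}[Splitting]\label{as:split}
Whenever $w$ sends down a set $B$, all but $\epsilon|B|$ of its tokens go to the child given by the exact split of $B$.
\end{assumption}

\begin{assumption}[Filtering]\label{as:filter}
Suppose that a station $j\geq1$ tiers below $w$, in the subtree of $wy$, empties a bag $B$ with parameter $c$. For every system of cuts at $w$ such that $Z=B\setminus R_y$ has size at most $cq^{-5j}$, at most $\epsilon|Z|$ tokens of $Z$ are sent down.
\end{assumption}

\begin{theorem}\label{thm:exact}
Let $w$ have tier less than $K$, and let $Y$ be the set of tokens in its subtree at time $T$. Under Assumptions \ref{as:split} and \ref{as:filter}, the subtree of each child $wy$ holds exactly $Y_y$ at time $T$. The same is true if Assumption \ref{as:filter} is imposed only for $j=1$, but with no token of $Z$ sent down.
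\end{theorem}

\begin{proof}
See Appendix \ref{ap:exact}.
\end{proof}

When the assumptions hold at every station of tier less than $K$, the first $hK$ levels are therefore exact. It remains only to put each block of $n_K$ points in $k$-d order.

\subsection{Bounds on parallel complexity}\label{subsec:bounds}

An \emph{oblivious algorithm of capacity $s$} proceeds in rounds. In each round the array positions are partitioned, in a way fixed in advance, into groups of size at most $s$. Each group is permuted by a machine that sees only that group. The groups can be packed onto $O(n/s)$ machines, and no point is ever copied, so this is a restricted form of map-reduce computation with linear total memory. Local computation is not charged.

\begin{theorem}\label{thm:rounds}
If $(16\rho)^{160}\leq s\leq n$, then there is a deterministic oblivious algorithm of capacity $s$ that puts every input in $k$-d order in $O(\log n/\log s)$ rounds.
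\end{theorem}

\begin{proof}
See section \ref{sec:algorithm}.
\end{proof}

All implied constants in our theorems are absolute. Since $\rho\leq\log n$, taking $s=n^\delta$ gives $O(1/\delta)$ rounds for all large $n$, whatever the dimension.

A \emph{comparator} is specified by two positions and a coordinate. It exchanges the two points exactly when the first is strictly larger than the second in that coordinate. A \emph{network} is a sequence of layers of disjoint comparators, and its depth is the number of layers.

\begin{theorem}\label{thm:network}
There is a network of depth $O(\rho\log n)$, and hence with $O(\rho\,n\log n)$ comparators, that puts every input in $k$-d order.
\end{theorem}

\begin{proof}
See Appendix \ref{ap:network}.
\end{proof}

In fixed dimension, Theorems \ref{thm:rounds} and \ref{thm:network} together give $O(\log n/\log s)$ rounds for every $2\leq s\leq n$. We shall see that networks cannot avoid the factor $\rho$. Shared memory removes it. We use the concurrent-read, exclusive-write parallel random access machine (CREW PRAM). Comparing coordinates, looking up $\kappa(u)$, arithmetic on $O(\log n)$-bit integers, and drawing a uniform integer from a range of length at most $n$ each take unit time.

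\begin{theorem}\label{thm:pram}
There is a randomized CREW PRAM algorithm with $n$ processors that always puts its input in $k$-d order, and that on every input takes time $O(\log n)$ with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
See Appendix \ref{ap:pram}.
\end{proof}

\section{Constructing the exact tree from distributed data}\label{sec:algorithm}

Let $q$ be the largest power of two with $q^{160}\leq s$, so that $q\geq8\rho$. Put
\begin{align*}
L=q,\qquad K=H-1,\qquad g=q^{68},\qquad\eta=q^{-17}.
\end{align*}
Bags are sets of array positions, and sending a token means reassigning its position to another bag. As the input order is arbitrary, we may name the positions after their final places.

A station with $e=0$ sends everything up. Any other station does two things. First, unless it is the root, it runs a \emph{filter}, which gathers suspect tokens in at most $c$ fixed positions. These positions are sent up, together with enough other fixed positions to make $f$ in all; this is possible by Lemma \ref{lem:schedule}(C). Second, it runs a \emph{splitter} on the remaining $Le$ tokens.

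The sets $Z$ of Assumption \ref{as:filter} are unions of tails, drawn from at most $2\rho\leq q$ pairs consisting of an ancestor's order and a direction. If $b<q^{160}$, one machine does all the work. It selects the $\lfloor c/q\rfloor$ most extreme tokens for each pair, which include all of $Z$, and it splits exactly. So suppose that $b\geq q^{160}$, in which case $g^2$ divides $b$ and $Le$.

We connect machines by expanders. By \citet[Theorem 1.1]{Marcus2015}, for all $m\geq1$ and $r\geq3$ there is an $r$-regular bipartite multigraph with $m$ vertices on each side whose biadjacency matrix has norm at most $2\sqrt r$ on vectors with sum zero. Call it an \emph{$r$-expander}. Subtracting the means from two indicator vectors shows that the number of edges between sets $U$ and $V$ on opposite sides satisfies
\begin{align}\label{eq:mixing}
E(U,V)\leq r|U||V|/m+2\sqrt{r|U||V|}.
\end{align}

The filter consists of two-round \emph{stages}. Put $\sigma=g/(2q^2)$. In a stage, $b'$ tokens are placed on $b'/g$ machines, $g$ on each. Every machine sets aside exactly $q\sigma$ tokens, including its $\sigma$ most extreme tokens for each pair. It sends the others, one per edge, along a $(g-q\sigma)$-expander. Every receiving machine sets aside $q\sigma$ tokens in the same way. The $b'/q$ tokens set aside form the output of the stage. We begin with the whole bag, and apply stages to successive outputs until at most $c$ tokens remain. These are selected. At most $13$ stages are needed, and each input size is divisible by $g$.

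\begin{lemma}\label{lem:filter}
This filter satisfies Assumption \ref{as:filter} for all ancestors $w$ simultaneously.
\end{lemma}

\begin{proof}
See Appendix \ref{ap:rounds}.
\end{proof}

The splitter handles $h=\Theta(\log s)$ levels in two rounds. The tokens are placed on machines, $g^2$ on each. Every machine divides its tokens into $g$ \emph{packets} of size $g$. We require that, for every cell of every system of cuts at the station, the fraction of each packet in the cell is within $\eta$ of the fraction of the machine's tokens in the cell. Thus each packet is an approximation in the sense of \citet{Vapnik1971}. The packets are sent, one per edge, along a $g$-expander. Every receiving machine computes the exact split of the set $G$ that it receives, and assigns $G_y$ to child $y$.

\begin{lemma}\label{lem:splitter}
A uniformly random division into packets meets the requirement with probability at least $1-\exp(-q^{34})$, so a suitable division always exists. The splitter satisfies Assumption \ref{as:split}.
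\end{lemma}

\begin{proof}
See Appendix \ref{ap:rounds}.
\end{proof}

Each step takes at most $28$ rounds. By Theorem \ref{thm:exact}, the first $hK$ levels are exact at time $T$. The remaining blocks have size $n_K<q^2$, and one more round finishes them. By \eqref{eq:T}, the total is $28T+1=O(\log_qn)=O(\log n/\log s)$. This proves Theorem \ref{thm:rounds}.

Neither this proof nor that of Theorem \ref{thm:pram} uses any relation among the orders $<_u$, provided that $\rho$ counts the distinct orders on a path. Both theorems therefore cover median splits along arbitrary prescribed directions. They also cover $2^{D-1}<n<2^D$, with $\rho\leq D$, when $m$ points are to be divided as $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Indeed, the leaves that stay empty are known in advance. Add a dummy token for each. In the order $<_u$, put the dummies for leaves below $u0$ first and all other dummies last. Induction from the root shows that exact splits then divide the real points as required.

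\section{Optimality and dependence on dimension}\label{sec:optimal}

Each bound in section \ref{subsec:bounds} is optimal up to a constant factor. The first two parts of the next theorem are the usual lower bounds for sorting. The third applies the weight argument of \citet{Alekseev1969} for selection networks to each coordinate separately.

\begin{theorem}\label{thm:lower}
Consider methods that put every input in canonical $k$-d order, and let $\rho=\min(p,\log n)$.

(A) An oblivious algorithm of capacity $s$ needs at least $\log n/\log s$ rounds.

(B) A comparison-based algorithm with $n$ processors needs time $\Omega(\log n)$, even if it is randomized.

(C) A network needs at least $\frac18\rho\,n\log n$ comparators, and hence depth at least $\frac14\rho\log n$.
\end{theorem}

\begin{proof}
See Appendix \ref{ap:lower}.
\end{proof}

With Theorem \ref{thm:network}, this gives optimal depth $\Theta(\rho\log n)$ and optimal size $\Theta(\rho\,n\log n)$, uniformly in $n$ and $p$. Sorting once per level is thus optimal among networks when $p=\Omega(\log n)$, and only then.

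\section{Discussion}\label{sec:disc}

We have shown that the dependence among conditional medians does not raise the round complexity or the parallel time of $k$-d tree construction above those of sorting. No assumption on the distribution or the placement of the data is needed.

There are four limitations. First, the constants are very large, so the results settle orders of growth and do not supply a practical implementation. Second, Theorems \ref{thm:rounds} and \ref{thm:network} do not bound the time needed to find the wiring, and in Theorem \ref{thm:rounds} a deterministic machine finds its packets by search. Random packets avoid this search, at a total error probability of at most $Tn\exp(-q^{34})$. Third, Theorem \ref{thm:lower}(C) uses inputs with ties. Our networks handle these, but we do not know whether the same lower bound holds when all coordinate values are promised to be distinct. Fourth, keys chosen from the data in each cell, as in the widest-spread rule of \citet{Friedman1977}, are not covered, since a late correction could then change a key.

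\appendix

\section{Proofs of results from section \ref{subsec:exact}}\label{ap:exact}

\subsection{Proof of Lemma \ref{lem:stable}}

\begin{proof}
For a string $u$ of length $\ell\leq h$, let $G_u$ and $R_u$ be the unions of the $G_y$ and of the $R_y$ over all $y$ extending $u$. Put $\mu_\ell=\sum_{|u|=\ell}|G_u\setminus R_u|$, so that $\mu_0=0$. Since $(G_u)$ and $(G\cap R_u)$ both partition $G$,
\begin{align*}
\sum_{|u|=\ell}|G_u\,\triangle\,(G\cap R_u)|=2\mu_\ell.
\end{align*}
Let $\ell<h$, and let $S_u$ be the initial segment chosen at $u$. The sets $G_u\cap S_u$ and $G_{u0}$ are both initial segments of $G_u$. Hence the number of tokens of $G_u$ on which the cut and the median disagree is
\begin{align*}
\Big||G_u\cap S_u|-\frac{|G|}{2^{\ell+1}}\Big|\leq|G_u\,\triangle\,(G\cap R_u)|+\Big||G\cap R_{u0}|-\frac{|G|}{2^{\ell+1}}\Big|.
\end{align*}
Summed over $|u|=\ell$, the right side is at most $2\mu_\ell+\Imb(G)$. A token counted by $\mu_{\ell+1}$ is either counted by $\mu_\ell$ or is one of these disagreements. Thus $\mu_{\ell+1}\leq3\mu_\ell+\Imb(G)$, and so $\mu_h\leq3^h\Imb(G)\leq L^2\Imb(G)$.
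\end{proof}

\subsection{Proof of Lemma \ref{lem:schedule}}

\begin{proof}
(A) For $d\geq H$ and $t\leq T$, equation \eqref{eq:T} gives $\lambda(d,t)\geq q^4>n_H$, so $a(d,t)=n_d$. Hence $b=f=e=0$ for $d\geq H$, and $e=0$ for $d=H-1$. It follows that $b$, $f$ and $e$ are always integers.

At the root, $f=0$ and $e\geq0$. Let $d\geq1$, and note that $\lambda(d,t)=c/q^9$ and $\lambda(d+2,t)=cq^{11}$. If $\lfloor c\rfloor\geq n_{d+1}$, then $a(d+1,t+1)=n_{d+1}$ and $a(d+2,t)=n_{d+2}$, so $e=0$ and $f=n_d-a(d,t)\geq0$. Otherwise $a(d+1,t+1)=\lfloor c\rfloor<n_{d+1}$, and
\begin{align}\label{eq:f}
f\geq(L-1)\lfloor c\rfloor,\qquad e=\min\{n_{d+1},L\lfloor cq^{11}\rfloor\}-\lfloor c\rfloor\geq0.
\end{align}

At time $0$ we have $b(0,0)=n$ and $b(d,0)=0$ for even $d\geq2$. In step $t$, a station of tier $d\equiv t+1\pmod 2$ receives
\begin{align*}
e(d-1,t)+Lf(d+1,t)=b(d,t+1)
\end{align*}
tokens, the first term being omitted at the root. This proves the formula for bags. The sum $\sum_{i\geq0}L^{2i}b(d+2i,t)$ telescopes to $n_d-a(d,t)$, which proves the formula for subtrees.

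(B) This follows from (A), since $a(K,T)=0$.

(C) We have $b\leq L^2\lambda(d+2,t)\leq q^{13}c$, and $f\leq Lc$ by definition. If $e>0$ and $d\geq1$, then \eqref{eq:f} applies. Suppose that $e>0$ and $b\geq q^{160}$, so that $c\geq q^{147}$. If $d=0$, then $b=Le$ is a power of two. If $d\geq1$, then $a(d+1,t+1)=c$, while $a(d,t)\in\{0,c/q^9\}$ and $a(d+2,t)$ is a power of two that is at least $c/L$. All three are multiples of $q^{138}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
Let $w$ have tier $d$. By Lemma \ref{lem:schedule}(B), $|Y|=n_d$. Fix cuts at $w$ that realize the exact split of $Y$. They depend on the entire run, which is harmless because Assumption \ref{as:filter} covers all cuts. Call a token a \emph{stranger} while it is in the subtree of a child $wy$ and does not belong to $R_y$. Let $Z_{j,t}$ be the total number of strangers $j$ tiers below $w$ at time $t$. Writing $\lambda_t=\lambda(d+1,t)$, we claim that
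\begin{align}\label{eq:invariant}
Z_{j,t}\leq q^{9-5j}\lambda_t\qquad\text{for }j\geq1,\ 0\leq t\leq T.
\end{align}
This suffices. Indeed, $\lambda_T\leq\lambda(K,T)<q^{-4}$, so no strangers remain at time $T$, and the subtree of $wy$ then holds $n_{d+1}$ tokens of $Y\cap R_y=Y_y$.

There are no strangers at time $0$. Assume \eqref{eq:invariant} at time $t$.

\emph{Case $j\geq2$.} A station $i\geq1$ tiers below $w$ that acts in step $t$ has parameter $c=q^{10i-1}\lambda_t$. It holds at most $q^{10-15i}c\leq q^{-5i}c$ strangers, so Assumption \ref{as:filter} applies to them. Moves within the subtree of a child do not change which tokens are strangers. Therefore
\begin{align*}
Z_{j,t+1}\leq Z_{j+1,t}+\epsilon Z_{j-1,t}\leq(q^{-5}+q^{-8})\,q^{9-5j}\lambda_t\leq q^{9-5j}\lambda_{t+1}.
\end{align*}
Under the alternative hypothesis of the theorem, the children of $w$ have sent down no stranger up to and including step $t$, and so $Z_{j,t+1}=0$.

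\emph{Case $j=1$.} We may suppose that $w$ acts in step $t$, since otherwise its children have empty bags at time $t+1$. Let $c=\lambda_{t+1}$ and $e$ be the parameters of $w$, and put $a=a(d+1,t+1)\leq c$. By \eqref{eq:invariant}, $Z_{2,t}\leq c$. As $Z_{1,t}=0$, there are at most $2c$ strangers in all at time $t$.

Let $B$ be the set that $w$ sends down, and let $Q_y$ be the contents of the subtree of $wy$ at time $t$. At time $t+1$ the subtree of $w$ holds the disjoint union $W=B\cup\bigcup_yQ_y$. Lemma \ref{lem:schedule}(A) gives $|Q_y|=n_{d+1}-a-e$. Every token of $W\setminus Y$ is sent up by $w$ in a later step, so Lemma \ref{lem:schedule}(C) gives
\begin{align*}
|W\setminus Y|\leq Lc\,(q^{-2}+q^{-4}+\cdots)\leq Lc.
\end{align*}
Since $|Y\cap R_y|=n_{d+1}$, we have
\begin{align*}
|B\cap R_y|&\leq|W\cap R_y|-|Q_y\cap R_y|\\
&\leq e+a+|(W\setminus Y)\cap R_y|+|Q_y\setminus R_y|.
\end{align*}
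The numbers $|B\cap R_y|-e$ sum to zero, so $\Imb(B)$ is twice the sum of their positive parts. Hence $\Imb(B)\leq2(Lc+Lc+2c)\leq6Lc$.

By Lemma \ref{lem:stable} and Assumption \ref{as:split}, at most $6L^3c+\epsilon|B|$ tokens of $B$ become strangers, and $\epsilon|B|\leq\epsilon q^{13}c=c$. Adding those that come from below, we obtain
\begin{align*}
Z_{1,t+1}\leq(6q^3+2)\,c\leq q^4\lambda_{t+1}.
\end{align*}
This completes the induction.
\end{proof}

\section{Proofs of results from section \ref{subsec:bounds}}

Both proofs use the division of a step into a filter and a splitter that was described at the start of section \ref{sec:algorithm}.

\subsection{Proof of Theorem \ref{thm:network}}\label{ap:network}

An \emph{$\alpha$-halver} is an ordinary comparator network on $2m$ positions with the following property. For each $z\leq m$, at most $\alpha z$ of the $z$ largest inputs end in the lower half, and at most $\alpha z$ of the $z$ smallest end in the upper half. Halvers are due to \citet{AKS1983}. We recall why they exist with depth $O(\alpha^{-2})$ for all $m$ and $0<\alpha<1$.

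Take an $r$-expander between the two halves, with $r=\lceil4/\alpha^2\rceil$, and compare along its $r$ perfect matchings. Suppose that $x$ of the $z$ largest inputs end in the lower half. Then $x'=m-z+x$ upper positions end with other inputs. Lower values only decrease and upper values only increase, so no edge joins these two sets of positions. Applying the norm bound to their centered indicator vectors gives $xx'\leq\alpha^2(m-x)(m-x')\leq\alpha^2mz$. Since $x'/m\geq x/z$, we get $x\leq\alpha z$. The other case is symmetric.

\begin{proof}
The case $D=1$ is trivial. Otherwise take $L=2$, $q=2^{12}$ and $K=D-1$. Then every node is a station, $T=O(\log n)$, and one layer finishes the blocks of size $n_K=2$. It suffices to implement each step in depth $O(\rho)$.

\emph{Ties.} Fix a node $w$ with key $\kappa$. For the analysis only, give the input points distinct labels such that coordinate $\kappa$ is a nondecreasing function $\phi$ of the label. Let each comparator on coordinate $\kappa$ sort its two labels, and let every other comparator move the labels with the points. At all times, the point at a position has coordinate $\kappa$ equal to $\phi$ of the label there. So it is enough to show that $w$ finally splits its labels exactly. We apply Theorem \ref{thm:exact} with the labels as tokens. The network will not depend on $w$, and different labels may be used for different nodes.

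\emph{The splitter.} At each node $v$ use an $\epsilon$-halver on coordinate $\kappa(v)$. It has constant depth, and Assumption \ref{as:split} follows by taking $z=e$.

\emph{The filter.} Consider a node $v$. Each ancestor determines a pair consisting of its key and a direction: large values if $v$ is on its left, and small values otherwise. List these pairs from the parent upward, deleting repeats. The list has length at most $2\rho$, and the pair of the ancestor $j$ tiers above $v$ has index $i\leq j$. Put $\tau_i=cq^{-i}$. The corresponding sets $Z$ in Assumption \ref{as:filter} have size at most $\tau_i/q^4$. They are empty if $\tau_i<2$, so we discard those pairs. If no pair remains, nothing is selected.

Divide the bag into groups whose sizes are distinct powers of two. Select the groups of size less than $\tau_1$, and let the others enter phase $1$.

A group entering phase $i$ is treated as follows. Apply a halver on the coordinate of pair $i$. The less extreme half becomes a new group and enters phase $i+1$. The more extreme half is halved again in the same way, for as long as its size is at least $\tau_i$. The final remainder, of size $\tau_i/2$, is selected. The $l$th of these halvers has parameter $\epsilon/(2l^2)$, and hence depth $O(l^4)$. Groups entering phase $i+1$ have size at least $\tau_i/2\geq\tau_{i+1}$. Groups leaving the last phase are unselected.

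We first count the selected positions. A group entering phase $i$ is determined by the sizes of the groups that contained it on entering phases $1,\dots,i$. These are $i$ strictly decreasing powers of two in $[\tau_i,b]$. As $b\leq q^{13}c$, this interval contains at most $1+12(13+i)\leq169i$ powers of two. So there are at most $\binom{169i}{i}\leq507^i$ such groups, and the number of selected positions is at most
\begin{align*}
\tau_1+\frac12\sum_{i\geq1}507^i\,\tau_i<\frac c2.
\end{align*}

Next we bound the depth. Start each halver as soon as its group has been formed. At most a fraction $2^{1-l}$ of the positions take part in an $l$th halver of any given phase. The average over positions of the finishing time is therefore at most
\begin{align*}
2\rho\sum_{l\geq1}2^{1-l}\,O(l^4)\leq C\rho
\end{align*}
for an absolute integer constant $C$. Stop the filter after $2q^{13}C\rho$ layers, and select every unfinished position as well. By Markov's inequality there are at most $b/(2q^{13})\leq c/2$ of these. Thus the filter has depth $O(\rho)$ and selects at most $c$ fixed positions.

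Finally, let $Z$ be as in Assumption \ref{as:filter} for $w$, and let $i$ be the index of its pair. Stopping early does not change the contents of finished positions, so we may consider the untruncated filter. Every unselected token leaves phase $i$ in the less extreme half of some halver. Each halver of that phase has at least $\tau_i\geq2|Z|$ positions, and the tokens of $Z$ in it are its most extreme ones. A group that enters with $z$ tokens of $Z$ therefore passes on at most $\sum_l\epsilon z/(2l^2)\leq\epsilon z$ of them. Summing over the groups proves Assumption \ref{as:filter}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pram}}\label{ap:pram}

\begin{proof}
We use the fact that $m$ processors sort $m$ items in time $O(\log m)$ \citep{Cole1988}. We may assume that $n$ is large. Let $q=L$ be the power of two in $[D,2D)$, and put $g=q^{68}$ and $\eta=q^{-17}$. Let $K$ be the largest tier with $n_K\geq2^{\sqrt D}$, so that $1\leq K\leq H-1$. Sorting once per level finishes the blocks of size $n_K$ in time $O(\log^2n_K)=O(D)$. Since $T=O(D/h)$, it suffices to implement each step in time $O(h)$.

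\emph{Processors.} Store the bags consecutively, tier by tier, with one processor per token. The bag sizes and tier offsets for all steps can be tabulated in time $O(D)$. A processor then finds its bag by binary search in time $O(\log D)=O(h)$.

If a bag of tier $d>K$ is ever nonempty, then $a(d,t)<n_d$ at that time. By \eqref{eq:T}, this gives $q^{10(d-K)-6}<n_Kq^{K-d}$, and so $q^{d-K}<q\,n_K^{1/11}$. The number of nonempty bags is thus at most $2qn/n_K^{10/11}\leq n2^{-\sqrt D/2}$. Consequently each bag can also be given $q^{O(h)}=2^{O(\log^2D)}$ \emph{helpers}.

The helpers can compute the exact split of $q^{O(1)}$ tokens, and cuts realizing it, in time $O(h)$. For each of the station's $L-1$ nodes, they try in parallel every sequence of candidate tokens for the nodes on the path from the station to it, including the node itself. For each sequence they check by counting, simultaneously for all its entries, that each candidate is the lower median of the tokens in the cell defined by the earlier candidates. Exactly one sequence passes, and it writes its last entry.

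If $b<q^{160}$, the helpers do the whole step. They select the $\lfloor c/q\rfloor$ most extreme tokens in each of the $h$ orders on the path from the parent station, and they split exactly. So suppose that $b\geq q^{160}$, whence $g$ divides $b$ and $Le$.

\emph{Shuffling.} To shuffle a set, arrange it in $g$ rows and rotate each row by an independent uniform offset. A column then contains one independent uniform token from each row. For a fixed set $R$, the fraction of a column in $R$ is within $\eta$ of the fraction of the shuffled set in $R$, except with probability $2\exp(-2g\eta^2)=2\exp(-2q^{34})$ \citep{Hoeffding1963}.

We require this for all columns, for all cells of all systems of cuts at the station, and for all tails of the $h$ orders on the path from its parent. There are at most $3L(n+1)^h=\exp(O(q^2))$ such sets. The whole algorithm forms at most $2Tn$ columns. Hence all these requirements hold with probability at least $1-1/n$, and we assume that they do.

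\emph{The filter.} Shuffle the bag and put $\beta=c/b$. Then $q^{-13}\leq\beta\leq1$, so $1/g\leq\eta\leq\beta/q^4$. For each of the $h$ orders, in the relevant direction, the helpers find the $\lceil g\beta/q^2\rceil$th most extreme token of the first column. Every token that is at least as extreme as one of these is marked.

Each marked tail contains a fraction at least $\beta/q^2-\eta\geq\beta/q^5$ of the bag. So every set $Z$ in Assumption \ref{as:filter} with $j=1$ is marked entirely. Each marked tail contains a fraction at most $\beta/q^2+1/g+2\eta\leq2\beta/q^2$ of any column. So a column has at most $\lfloor\beta g\rfloor$ marked tokens. Sort every column by mark and select its first $\lfloor\beta g\rfloor$ positions. This selects at most $c$ tokens, including all of $Z$.

\emph{The splitter.} Shuffle the set $B$ that is to be sent down. The helpers find cuts realizing the exact split of the first column. Each cell then contains a fraction within $\eta$ of $1/L$ of $B$, and within $2\eta$ of $1/L$ of every column. Each token finds its cell by $h$ comparisons. Sort every column by cell, divide it into $L$ equal consecutive parts, and send these to the children.

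Each boundary between parts is within $2\eta Lg$ positions of the corresponding boundary between cells. So at most $2\eta L^2|B|$ tokens go to a child other than that of their cell. By Lemma \ref{lem:stable}, the cells differ from the exact split of $B$ in at most $\eta L^3|B|$ tokens. The sum is at most $2q^{-14}|B|\leq\epsilon|B|$.

All these operations take time $O(h)$, and the second form of Theorem \ref{thm:exact} shows that the result is correct. Finally, check the $k$-d order by computing the relevant maxima and minima, using $\lfloor n/D\rfloor$ processors and time $O(D)$ for each level, with all levels in parallel. If the check fails, rebuild the tree by sorting once per level.
\end{proof}

\section{Proofs of results from section \ref{sec:algorithm}}\label{ap:rounds}

\subsection{Proof of Lemma \ref{lem:filter}}

\begin{proof}
Consider a stage with $b'>c$ tokens and $m=b'/g$ machines on each side. Let $z$ be the number of tokens of $Z$ that enter it, so that $z\leq cq^{-5}\leq b'/(8q^4)$. Since $Z$ is a union of tails, a machine holding at most $\sigma$ tokens of $Z$ sets all of them aside.

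Let $U$ and $V$ be the sets of sending and receiving machines that hold more than $\sigma$ tokens of $Z$, and put $E=E(U,V)$. Then $|U|\leq z/\sigma$. Every token of $Z$ that crosses the expander comes from $U$, so $|V|\leq E/\sigma$. Every token of $Z$ that the stage fails to set aside crosses from $U$ to $V$, so there are at most $E$ of them.

Using $g=2q^2\sigma$, we have $g|U|/m\leq g^2z/(\sigma b')\leq\sigma/2$. The first term in \eqref{eq:mixing} is therefore at most $E/2$. Hence $E\leq4\sqrt{g|U||V|}\leq4\sqrt{gzE}/\sigma$, that is,
\begin{align*}
E\leq\frac{16gz}{\sigma^2}=\frac{64q^4z}{g}.
\end{align*}
Over at most $13$ stages, the number of tokens of $Z$ left unselected is at most $832\,q^{-64}|Z|\leq\epsilon|Z|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:splitter}}

\begin{proof}
The cells of all systems of cuts induce at most $L(g^2+1)^h$ subsets of a machine's tokens. Hoeffding's inequality also holds for sampling without replacement \citep{Hoeffding1963}. So a random division fails with probability at most
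\begin{align*}
gL(g^2+1)^h\cdot2\exp(-2q^{34})\leq\exp(-q^{34}).
\end{align*}

Now fix cuts realizing the exact split of the set $B$ to be sent down, and fix one of their cells. Let $\phi_i$ and $\psi_i$ be the fractions in this cell at the $i$th sending and the $i$th receiving machine. The mean of the $\phi_i$ is $1/L$. Let $M$ be the biadjacency matrix of the expander divided by $g$. The packet requirement gives $|\psi_i-(M\phi)_i|\leq\eta$. The norm bound shows that the root mean square of $(M\phi)_i-1/L$ is at most $2/\sqrt g\leq\eta$. Hence the mean of $|\psi_i-1/L|$ is at most $2\eta$.

Summing over cells and over the received sets $G$ gives $\sum_G\Imb(G)\leq2\eta L|B|$. By Lemma \ref{lem:stable}, the number of tokens assigned to the wrong child is
\begin{align*}
\sum_G\sum_y|G_y\setminus R_y|\leq2\eta L^3|B|=2q^{-14}|B|\leq\epsilon|B|.
\end{align*}
This is Assumption \ref{as:split}.
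\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{ap:lower}

\begin{proof}
For distinct points on the diagonal of $\mathbb{R}^p$, $k$-d order is sorted order.

(A) The smallest point must be able to reach the first position from anywhere, and at most $s^r$ positions can reach a given position in $r$ rounds.

(B) Sorting needs $\Omega(n\log n)$ comparisons, even for success with constant probability.

(C) Fix $0\leq\ell<\rho$, so that the nodes of depth $\ell$ have key $\ell+1$. Consider inputs in which this coordinate is $0$ or $1$ and all other coordinates are $0$. Comparators on other coordinates never make an exchange, so we may delete them.

Define the weight of a position, at a given moment, as the least number of ones in an input that puts a one there. Initially all weights equal $1$. Suppose that a comparator acts on positions of weights $x\leq x'$. Its larger output has weight $x$. Its smaller output has weight at most $x+x'\leq2x'$, by monotonicity applied to the union of two witnessing inputs. Each comparator therefore increases the sum of the logarithms of the weights by at most $1$.

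At the output, a one in the left half of a block of depth $\ell$ forces ones throughout its right half. So $n/2$ positions have weight at least $2^{D-\ell-1}+1$. The number of comparators on coordinate $\ell+1$ is consequently at least
\begin{align*}
\frac n2\max\{1,D-\ell-1\}\geq\frac n4(D-\ell).
\end{align*}
Summing over $\ell<\rho\leq D$ gives at least $\rho nD/8$ comparators. A layer contains at most $n/2$ of them.
\end{proof}

\end{document}
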